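# LEARNING GAUSSIAN GRAPHICAL MODELS WITH EQUAL PAIRWISE SAMPLE SIZES AND DIFFERING OVERLAPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the variables of a Gaussian graphical model are not all measured together, recovery guarantees are usually stated through the number of joint measurements of each pair. We ask whether it also matters how these measurements overlap. For every fixed measurement design we define an effective sample size, and prove that it determines the minimax sample complexity of neighborhood recovery over models with bounded variances and smallest covariance eigenvalue bounded below. For nodes of degree at most $d$, the bounds match up to constants, except for a factor of at most $\log d$ at the strongest signals. As a consequence, designs with identical pairwise sample sizes can differ by a factor of order $d^2$, and by no more. Complete observation, separate observation of each pair, and independent missingness all attain the best rate. Observing half of the variables jointly and the other pairs separately attains the worst. We also show that reaching the complete-data rate from partial recordings takes between order $d$ and order $d\log p$ distinct sessions.

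***Index Terms*—** Graphical Model, Neighborhood Recovery, Missing Data, Measurement Design, Minimax Sample Complexity

## 1. INTRODUCTION

Gaussian graphical models are often fitted to data assembled from partial recordings, such as imaging sessions that cover different groups of neurons [1] or readings from small sets of sensors [2]. Zheng and Allen [3] gave a general formulation in which each pair $(i,j)$ is observed on a set $O_{ij}$ of $n_{ij}$ samples, and these sets may overlap in any way. For a node of degree $d$ among $p$ variables, their sample size requirement contains a term $d^2\log p$, where the complete-data Lasso has $d\log p$ [4]. They attribute the difference to the absence of simultaneous measurements [3, Remark 2].

This raises two questions. (i) With the sizes $n_{ij}$ held fixed, does the overlap of the sets $O_{ij}$ affect what any method can recover? (ii) If so, what quantity should replace the pairwise sample sizes?

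Earlier work leaves both open. Cai and Zhang [5, Lemma 2.1] treat arbitrary patterns through the smallest $n_{ij}$ divided by the squared spectral norm of a covariance submatrix. That norm can be of order $d$ even when all variances are bounded. Risebrow and Berrett [6] obtain minimax regression rates for blockwise and unstructured patterns. They treat the largest eigenvalue as a constant, and their rates involve only single and pairwise counts. In [7], counts of quadruples enter the asymptotic variance of one debiased statistic, but the selection guarantee remains pairwise. Berrett [8] characterizes efficiency under general patterns asymptotically, in fixed dimension and with a complete sample available.

We answer both questions. The overlap matters because correlated neighbors can share a common factor that cancels in the regression of interest. A sample containing all of them sees the cancellation. Separately measured pairs see independent copies of the factor, which average out. A sample containing half of them has neither advantage.

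### 1.1. Contributions

- We give nonasymptotic upper and lower bounds for neighborhood recovery under **every** design, in terms of one effective sample size (Theorem 1). No incoherence condition or bound on the largest eigenvalue is assumed. To our knowledge, no such characterization was known.
- We compute this quantity along a family of designs in which all $n_{ij}$ are equal, and find every loss between $1$ and $d^2$ (Theorem 2). The $d^2\log p$ requirement of [3] cannot be improved under its hypotheses, although it is avoidable when no three variables are ever measured together (Proposition 2).
- We determine, up to logarithmic factors, the loss caused by using few distinct recording sessions (Theorem 3).

## 2. PROBLEM SETTING

**Notations:** The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For $\Gamma\succ0$, a vector $u$ and a symmetric matrix $\Delta$, let
$$\|u\|_\Gamma=(u^\top\Gamma u)^{1/2},\qquad \|\Delta\|_\Gamma=\|\Gamma^{-1/2}\Delta\Gamma^{-1/2}\|,\qquad \|\Delta\|_{F,\Gamma}=\|\Gamma^{-1/2}\Delta\Gamma^{-1/2}\|_F .$$
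The indicator vector of a set $A$ is $\mathbf 1_A$. Positive constants $c,C$, and those implicit in $\asymp$, depend at most on the constant $M$ below.

Let $x^{(1)},\dots,x^{(m)}$ be independent draws from $\mathcal N(0,\Sigma^*)$ on $\mathbb R^p$, and let $\Theta^*=(\Sigma^*)^{-1}$. A *design* is a fixed list $\mathcal V=(V_1,\dots,V_m)$ of subsets of $[p]$, and we observe only $x^{(k)}_{V_k}$. Thus $O_{ij}=\{k:i,j\in V_k\}$ and $n_{ij}=|O_{ij}|$. Put $n_{\min}=\min_{i\ne j}n_{ij}$. For a matrix $A$ indexed by $S\subseteq[p]$, let $A_{[k]}$ be its principal submatrix on $S\cap V_k$. Empty submatrices contribute zero to all sums.

The neighborhood of $a$ is $\mathcal N_a=\{j\ne a:\Theta^*_{aj}\ne0\}$. It is the support of the regression coefficients $\theta^{(a)*}_j=-\Theta^*_{aj}/\Theta^*_{aa}$. Fix a constant $M\ge40$ and consider
$$\mathcal P_a(d,\beta)=\Big\{\Sigma^*\succeq I:\ \max_i\Sigma^*_{ii}\le M,\ |\mathcal N_a|\le d,\ |\theta^{(a)*}_j|\ge\beta\text{ for } j\in\mathcal N_a\Big\}.$$
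Throughout, $d\ge3$, $p\ge2d+1$ and $0<\beta\le1/(200\sqrt d)$. The last restriction costs only a constant: since $\|\theta^{(a)*}\|_2^2\le M$, a node with $d$ neighbors forces $\beta\le\sqrt{M/d}$. The minimax error of a design is
$$\mathcal R(\mathcal V)=\max_{a}\ \inf_{\widehat{\mathcal N}}\ \sup_{\Sigma^*\in\mathcal P_a(d,\beta)}\mathbb P(\widehat{\mathcal N}\ne\mathcal N_a).$$

### 2.1. Effective Sample Size

For $F\subseteq[m]$ and $\Gamma\succ0$ indexed by $S$, define
$$\mathcal I^F_\Gamma(\Delta)=\sum_{k\in F}\|\Delta_{[k]}\|^2_{F,\Gamma_{[k]}},\qquad \nu^F(\Gamma)=\min_{\Delta\neq0}\frac{\mathcal I^F_\Gamma(\Delta)}{\|\Delta\|_\Gamma^2},$$
where $\Delta$ is symmetric. We omit the superscript when $F=[m]$. The form $\mathcal I_\Gamma$ is twice the Fisher information about the covariance in the observed coordinates of $S$.

Call $\Gamma$ *admissible* if $\Gamma\succeq I$ and all $\Gamma_{ii}\le2$. The *effective sample size* of order $s$ is
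$$n_{\rm eff}(s)=\min\{\nu(\Gamma):\ 1\le|S|\le s,\ \Gamma\text{ admissible on }S\}.\tag{1}$$
It depends only on the design, and it equals $m$ for complete data.

**Proposition 1** (Basic bounds). *For every design and $2\le s'\le s\le p$,*
$$\frac{n_{\min}}{(s+1)^2}\le n_{\rm eff}(s)\le2n_{\min},\qquad n_{\rm eff}(s)\ge\Big(\frac{s'}{8s}\Big)^2n_{\rm eff}(s').$$

### 2.2. Estimator

Set $s=2d+1$, $T=\lceil\log_2(100Ms/\beta)\rceil$ and $\tau_t=2^{-t}Ms$. For each $U\ni a$ with $|U|\le s$, we estimate $w^U=(\Sigma^*_{U,U})^{-1}e_a$. The basic step is generalized least squares for covariances [9]. Given $F\subseteq[m]$ and a weight matrix $G\succ0$ on $U$, let
$$\widehat\Sigma(F,G)=\arg\min_{A=A^\top}\sum_{k\in F}\big\|(x_U^{(k)}x_U^{(k)\top}-A)_{[k]}\big\|^2_{F,G_{[k]}}.\tag{2}$$
This uses only observed entries. A labelling $\pi:[m]\to[3T]$ splits the samples into folds $F_t=\pi^{-1}(t)$.

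**Learning the weights:** Start from $G_0=\tau_0I$, and set
$$G_t=\widehat\Sigma(F_t,G_{t-1})+\tau_tI\quad(1\le t\le T),\qquad G=G_T.\tag{3}$$

**Inverting the covariance:** Start from $w_0=0$, and set
$$w_t=w_{t-1}+G^{-1}\big(e_a-\widehat\Sigma(F_{T+t},G)w_{t-1}\big)\quad(1\le t\le2T),\qquad \widehat w^{U,\pi}=\frac1T\sum_{t=T+1}^{2T}w_t.\tag{4}$$
If a weight matrix is not positive definite or a minimizer is not unique, put $\widehat w^{U,\pi}=0$.

**Neighborhood estimation:** Let $A$ and $L\neq\emptyset$ be disjoint subsets of $[p]\setminus\{a\}$, each of size at most $d$, and let $U=\{a\}\cup A\cup L$. We say that $L$ *rejects* $A$ if
$$\|\widehat w_L^{U,\pi}\|_2>\beta\sqrt{|L|}/(2M)$$
for more than half of all labellings $\pi$. The estimate $\widehat{\mathcal N}_a$ is a smallest set $A$ that is never rejected, or $\emptyset$ if there is none.

Step (3) follows the idea of recursive preconditioning [10, 11]. Step (4) combines bias reduction by independent folds [12] with iterate averaging [13]. The selection step and its counting argument adapt [14, 15].

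## 3. THEORETICAL GUARANTEES

Section 3.1 treats general designs, and Section 3.2 evaluates the result on particular ones. Proofs are in Section 4.

### 3.1. Main Result: Recovery under an Arbitrary Design

**Theorem 1.** *For every design $\mathcal V$ the following hold.*

*(i) $\mathcal R(\mathcal V)\ge\frac14\exp\{-C\beta^2n_{\rm eff}(d)\}$.*

*(ii) If $0<\delta<1$ and*
$$n_{\rm eff}(d)\ge C(\beta^{-2}+d\log d)\log(p/\delta),\tag{5}$$
*then $\mathbb P(\widehat{\mathcal N}_a\ne\mathcal N_a)\le\delta$ for every $a$ and every $\Sigma^*\in\mathcal P_a(d,\beta)$.*

**Remark 1.** Take a polynomially small error level as in [3], say $p^{-2}$, which permits a union bound over all nodes. If $\beta\le(d\log d)^{-1/2}$, then an effective sample size of order $\beta^{-2}\log p$ is necessary and sufficient for every design. For larger $\beta$, the bounds differ by a factor $O(\log d)$. The $\log p$ in the necessary condition comes from the error level. At a constant error level below $1/4$, part (i) gives $n_{\rm eff}(d)\ge c\beta^{-2}$.

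**Remark 2.** Part (ii) does not follow from asymptotic efficiency. The efficient weights depend on order $d^2$ unknown parameters for each $U$, while (5) allows far fewer than $d^2$ effective samples. The design also need not repeat any pattern, so we must prove that it can be split into informative folds.

### 3.2. Consequences for Special Designs

For $2\le r\le p$, let $\mathcal V_r$ observe the block $B=[r]$ jointly $n$ times, and observe each pair not contained in $B$ by itself $n$ times. Then $n_{ij}=n$ for all $i\ne j$ and all $r$. The design $\mathcal V_2$ measures all pairs separately, and $\mathcal V_p$ is complete observation.

**Theorem 2** (Equal pairwise sample sizes). *Under $\mathcal V_r$,*
$$n_{\rm eff}(d)\asymp\frac{n}{(1+\min\{d,r,p-r\})^2}.$$

Next we consider designs made of a few *sessions*, each of which records one subset repeatedly.

**Theorem 3** (Number of sessions).

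*(i) If $V_1,\dots,V_m$ take at most $K$ distinct values, each of size at most $3p/4$, then $n_{\rm eff}(d)\le144\,m(K/d)^2$.*

*(ii) Let $K\ge C\log p$ divide $m$. Draw $K$ independent, uniformly random subsets of $[p]$ and record each $m/K$ times. With probability at least $1-1/p$ over the design,*
$$n_{\rm eff}(d)\ge c\,m\min\{1,K/(d\log p)\}^2 .$$

Thus $n_{\rm eff}(d)\asymp m$ requires order $d$ such sessions, however they are chosen, and order $d\log p$ random sessions suffice. Combining Theorems 1–3 with Proposition 1 gives the following.

**Corollary 1** (Sample complexity of particular designs). *Let $\beta\le(d\log d)^{-1/2}$. Up to constants, the following $n$ is necessary and sufficient for $\mathcal R(\mathcal V)\le p^{-2}$.*

| Design | Required $n$ |
|---|---|
| $n$ complete samples | $\beta^{-2}\log p$ |
| Each pair measured separately $n$ times | $\beta^{-2}\log p$ |
| $4n$ samples, entries missing independently with probability $1/2$ (with probability at least $1-1/p$ over the design) | $\beta^{-2}\log p$ |
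| $\mathcal V_r$ | $(1+\min\{d,r,p-r\})^2\beta^{-2}\log p$ |
| Three equal groups, each union of two recorded $n$ times | $d^2\beta^{-2}\log p$ |
| Worst design with $n_{\min}\ge n$ | $d^2\beta^{-2}\log p$ |

**Remark 3.** In [6, Example 1], the three-group design falls in the same class as independent missingness. Once the largest eigenvalue may grow, the two differ by a factor $d^2$, even though the three-group design reveals more of each sample.

Finally, we return to the hypotheses of [3, Theorem 1]. That result involves an incoherence margin $\gamma$, the quantity $\kappa_1=\|\theta^{(a)*}\|_1$, and the $\ell_\infty$ operator norms $\kappa_2$ of $(\Sigma^*_{\mathcal N_a,\mathcal N_a})^{-1}$ and $\kappa_3$ of the covariance between non-neighbors and neighbors.

**Proposition 2** (Incoherent models). *Let $d\le r\le p-d$. There are a node $a$ and two models with different $\mathcal N_a$, both having variances at most $2$, $|\mathcal N_a|\le d$, $\gamma=1$, $\kappa_1\le C\sqrt d$, $\kappa_2\le3$, $\kappa_3=0$ and $\min_{j\in\mathcal N_a}|\theta_j^{(a)*}|\ge1/(8\sqrt d)$, such that under $\mathcal V_r$ every estimator errs on one of them with probability at least $\frac14e^{-Cn/d^2}$. After multiplication by $8$, both covariances lie in $\mathcal P_a(d,1/(200\sqrt d))$.*

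**Remark 4.** For these parameters, the sufficient condition of [3] is of order $d^2\log p$. Proposition 2 shows that no estimator improves this order at error level $p^{-c}$. Under $\mathcal V_2$, however, $n=O(d\log d\log p)$ suffices for the whole class containing the rescaled models. The quadratic cost therefore comes from *partially* simultaneous measurement.

## 4. PROOFS

We use four standard facts.

**(F1)** Restricting both $\Delta$ and $\Gamma$ to the same principal submatrix does not increase $\|\Delta\|_\Gamma$ or $\|\Delta\|_{F,\Gamma}$. Indeed, the new whitened matrix is a compression of the old one.

**(F2)** If $\Gamma'\succeq\alpha\Gamma$, then replacing $\Gamma$ by $\Gamma'$ multiplies these two norms by at most $1/\alpha$, because $\|\Gamma^{1/2}\Gamma'^{-1/2}\|^2\le1/\alpha$. Hence $\alpha\Gamma\preceq\Gamma'\preceq\alpha'\Gamma$ implies $\nu^F(\Gamma')\ge(\alpha/\alpha')^2\nu^F(\Gamma)$.

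**(F3)** If $\|\Sigma^1-\Sigma^0\|_{\Sigma^0}\le1/2$, then the two laws of the observed data satisfy $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\frac12\mathcal I_{\Sigma^0}(\Sigma^1-\Sigma^0)$. This follows from the Gaussian formula and $\lambda-\log(1+\lambda)\le\lambda^2$ for $|\lambda|\le1/2$. Every test errs under one of the two laws with probability at least $\frac14e^{-\mathrm{KL}}$ [16, Theorem 2.2].

**(F4)** The unit sphere of $\mathbb R^k$ has a $1/4$-net of size at most $9^k$. The norm of a vector or symmetric matrix is at most twice the largest absolute value of its linear or quadratic form on this net [17, Chapter 4].

### 4.1. Proof of Proposition 1

An admissible $\Gamma$ on $S$ satisfies
$$I\preceq\Gamma\preceq(|S|+1)I,\tag{6}$$
since $\operatorname{tr}(\Gamma-I)\le|S|$. Hence $\mathcal I_\Gamma(\Delta)\ge n_{\min}\|\Delta\|_F^2/(s+1)^2$ and $\|\Delta\|_\Gamma\le\|\Delta\|_F$, which proves the first bound. For the second, take $\Gamma=I$ and $\Delta=e_ie_j^\top+e_je_i^\top$.

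For the third, put $h=\lfloor s'/2\rfloor$ and $q=\lceil s/h\rceil\le4s/s'$. Let $\Gamma$ be admissible on $S$ with $|S|\le s$, and let $\|u\|_\Gamma=1$. Pad $S$ with dummy elements to size $qh$, and partition it uniformly at random into $q$ parts of size $h$. Let $u_g$ be $u$ restricted to part $g$. Any two distinct elements share a part with the same probability $\rho$, so
$$\mathbb E\sum_g\|u_g\|_\Gamma^2=\rho\|u\|_\Gamma^2+(1-\rho)\sum_iu_i^2\Gamma_{ii}\le2.$$
Fix a partition for which the sum is at most $2$. Applying (F1) to unions of two parts gives
$$\sqrt{n_{\rm eff}(s')}\,|u^\top\Delta u|\le\sum_{g,g'}\|u_g\|_\Gamma\|u_{g'}\|_\Gamma\sqrt{\mathcal I_\Gamma(\Delta)}\le2q\sqrt{\mathcal I_\Gamma(\Delta)}.$$
Maximizing over $u$ completes the proof. ∎

### 4.2. Proof of Theorem 1(i)

By compactness, choose $S,\Gamma,\Delta$ attaining $n_{\rm eff}(d-1)$, with $\|\Delta\|_\Gamma=1$. After changing the sign of $\Delta$ if needed, there is a vector $u$ with $\Delta u=\Gamma u$ and $\|u\|_\Gamma=1$.

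To each coordinate with $|u_j|<13\beta$, add $26\beta$ times an independent random sign. The added vector has expected squared $\Gamma$-norm at most $2d(26\beta)^2<1/4$. So there is a vector $v$ with $|v_j|\ge13\beta$ for all $j\in S$ and $\|v-u\|_\Gamma\le1/2$. In particular, $\rho=u^\top\Gamma v\in[1/2,3/2]$.

Take distinct $a,b\notin S$. Let $\Sigma^0$ be the covariance of
$$x_S\sim\mathcal N(0,\Gamma),\quad x_a=v^\top x_S+\xi_a,\quad x_b=u^\top x_S+\xi_b,\quad x_j=\xi_j\ \text{ otherwise},$$
with independent standard normal noises $\xi_j$. In this model $\mathcal N_a=S$, with coefficients $v$. Let $\Sigma^1=\Sigma^0+\epsilon\Delta$, where $\epsilon=3\beta<1/90$ and $\Delta$ is extended by zeros.

Put $D=\operatorname{diag}(\Gamma,I)$. Then $D^{-1/2}\Sigma^0D^{-1/2}=(I+R)(I+R)^\top$, where $R^2=0$ and $\|R\|\le2$. Hence $\Sigma^0\succeq D/9$ and $\Sigma^1\succeq D/10$. All variances in both models are at most $4$.

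Under $\Sigma^1$, the regression coefficients of $x_a$ vanish outside $S\cup\{b\}$ and solve
$$(\Gamma+\epsilon\Delta)\theta_S+\theta_b\Gamma u=\Gamma v,\qquad u^\top\Gamma\theta_S+2\theta_b=\rho.$$
Multiplying the first equation by $u^\top$ and using the second gives
$$\theta_b=\frac{\epsilon\rho}{1+2\epsilon}\in[\beta,\,3\epsilon/2].$$
Also $(\Gamma+\epsilon\Delta)(\theta_S-v)=-\epsilon\Delta v-\theta_b\Gamma u$, so
$$\|\theta_S-v\|_2\le\|\theta_S-v\|_\Gamma\le3\epsilon/(1-\epsilon)\le12\beta.$$
Thus $\mathcal N_a=S\cup\{b\}$, and every nonzero coefficient has magnitude at least $\beta$. Both $10\Sigma^0$ and $10\Sigma^1$ therefore lie in $\mathcal P_a(d,\beta)$.

By (F2), $\|\epsilon\Delta\|_{\Sigma^0}\le9\epsilon<1/2$. Proposition 1 gives
$$\mathcal I_{\Sigma^0}(\epsilon\Delta)\le81\epsilon^2n_{\rm eff}(d-1)\le C\beta^2n_{\rm eff}(d).$$
Rescaling does not change the divergence, so (F3) proves the claim. ∎

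### 4.3. Proof of Theorem 1(ii)

The first lemma shows that $\nu^F$ controls the tails of (2), and not only its variance.

**Lemma 1.** *Let $\Sigma=\Sigma^*_{U,U}$. Suppose $F$ and $G$ are fixed, $\Sigma\preceq2G$ and $\nu^F(G)\ge\nu>0$. Put $E=\widehat\Sigma(F,G)-\Sigma$. For $\|y\|_G,\|z\|_G\le1$ and $|\lambda|\le\nu/8$,*
$$\mathbb E\exp(\lambda y^\top Ez)\le\exp(8\lambda^2/\nu).\tag{7}$$
*Consequently, $\mathbb P(\|E\|_G>1/40)\le2\cdot9^{|U|}e^{-c\nu}$.*

*Proof.* The form $\mathcal I=\mathcal I^F_G$ is positive definite. Let the symmetric matrix $H$ represent the functional $A\mapsto y^\top Az$ in the associated inner product. Then
$$\mathcal I(H)=y^\top Hz\le\|H\|_G\le\sqrt{\mathcal I(H)/\nu},$$
so $\mathcal I(H)\le1/\nu$ and $\|H\|_G\le1/\nu$. The normal equations of (2) give
$$y^\top Ez=\sum_{k\in F}\operatorname{tr}\Big\{G_{[k]}^{-1}H_{[k]}G_{[k]}^{-1}\,(x_U^{(k)}x_U^{(k)\top}-\Sigma)_{[k]}\Big\}.$$
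This has the law of $\sum_i\mu_i(g_i^2-1)$ with independent standard normal $g_i$. The $\mu_i$ are the eigenvalues of the matrices $\Sigma_{[k]}^{1/2}G_{[k]}^{-1}H_{[k]}G_{[k]}^{-1}\Sigma_{[k]}^{1/2}$. From $\Sigma\preceq2G$ and (F1),
$$\sum_i\mu_i^2\le4\mathcal I(H)\le4/\nu,\qquad\max_i|\mu_i|\le2\|H\|_G\le2/\nu.$$
Now $\mathbb Ee^{t(g^2-1)}\le e^{2t^2}$ for $|t|\le1/4$ yields (7). The last claim follows from the Chernoff bound and (F4). ∎

Write $\Lambda=\log(p/\delta)$.

**Lemma 2.** *Assume (5). Fix $U\ni a$ with $|U|\le s$, and $L\subseteq U$ with $|L|=\ell\ge1$. With probability at least $1-e^{-4\ell\Lambda}$, more than half of all labellings satisfy*
$$\|(\widehat w^{U,\pi}-w^U)_L\|_2<\beta\sqrt\ell/(2M).\tag{8}$$

*Proof.* Put $\Sigma=\Sigma^*_{U,U}$ and $\Sigma_t=\Sigma+\tau_tI$. For $\Gamma'=\Sigma_t/(1+\tau_t)$, the matrix $I+\Gamma'/M$ is admissible and lies between $\Gamma'/M$ and $2\Gamma'$. By (F2) and Proposition 1,
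$$\nu(\Sigma_t)\ge N:=n_{\rm eff}(d)/(48M)^2\quad\text{for all }t.$$
Condition (5) implies
$$N\ge C'\{\beta^{-2}\Lambda+Ts(\Lambda+\log T)\},\tag{9}$$
where $C'$ can be made as large as needed. Indeed, if $\beta^{-1}\le d^2$, then $T\le C\log d$. Otherwise $d\le\beta^{-1/2}$ and $T\le C\log(1/\beta)$, so $sT^2\le C\beta^{-2}$.

*Step 1: most labellings preserve the information.* Let $\Gamma_t=\Sigma_{\min\{t-1,T\}}$. Call $\pi$ *good* if $\mathcal I^{F_t}_{\Gamma_t}\ge\mathcal I_{\Gamma_t}/(6T)$ as quadratic forms for every $t\in[3T]$. This property does not depend on the observed values.

No single sample carries much of the information, since (F1) gives
$$\mathcal I^{\{k\}}_{\Gamma_t}(\Delta)\le s\|\Delta\|^2_{\Gamma_t}\le(s/N)\,\mathcal I_{\Gamma_t}(\Delta).$$
We use the matrix Chernoff bound [18, Theorem 1.1]. For independent positive semidefinite $q\times q$ matrices $Y_k$ with $\|Y_k\|\le R$ and $\sum_k\mathbb EY_k=\mu I$, it gives
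$$\mathbb P\Big\{\lambda_{\min}\Big(\sum_kY_k\Big)\le\mu/2\Big\}\le qe^{-\mu/(8R)}.$$
Take $\pi$ uniformly at random, and let $Y_k$ be the matrix of $\mathbb 1\{\pi(k)=t\}\mathcal I^{\{k\}}_{\Gamma_t}$ in an $\mathcal I_{\Gamma_t}$-orthonormal basis. Then $q\le s^2$, $R=s/N$ and $\mu=1/(3T)$. By (9), the fraction of labellings that are not good is at most $3Ts^2e^{-N/(24Ts)}\le1/4$.

*Step 2: the weights converge.* Fix a good $\pi$. Suppose the weight $G'$ used on fold $t$ satisfies
$$\Gamma_t/2\preceq G'\preceq2\Gamma_t.\tag{10}$$
Then $\Sigma\preceq2G'$ and $\nu^{F_t}(G')\ge N/(96T)$. Conditionally on the earlier folds, Lemma 1 gives
$$\|\widehat\Sigma(F_t,G')-\Sigma\|_{G'}\le1/40\tag{11}$$
except with probability $2\cdot9^se^{-cN/T}$.

Condition (10) holds for $t=1$, because $\Sigma\preceq\tau_0I$. If (10) and (11) hold for some $t\le T$, then
$$\pm(G_t-\Sigma_t)\preceq\Sigma_{t-1}/20\preceq\Sigma_t/10.$$
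This gives (10) for the next fold, and for all remaining folds when $t=T$. So (11) holds for all $3T$ folds, except with probability $6T9^se^{-cN/T}$. Since $\tau_T\le1/100$, success on the first $T$ folds implies $0.9\,\Sigma\preceq G\preceq1.12\,\Sigma$.

*Step 3: the averaged iterate.* Condition on the first $T$ folds and their success. Define
$$Q=I-G^{-1/2}\Sigma G^{-1/2},\qquad Z_t=G^{-1/2}\big(\widehat\Sigma(F_{T+t},G)-\Sigma\big)G^{-1/2},$$
and let $z_t=G^{1/2}w_t$ and $z=G^{1/2}w^U$. Then $\|Q\|\le1/8$, $\|G^{-1/2}\|\le1.1$ and $\|z\|_2\le1.1$. The $Z_t$ are independent, and (4) becomes
$$z_t-z=Q(z_{t-1}-z)-Z_tz_{t-1}.$$
When (11) holds for all folds, induction gives $\|z_t-z\|_2\le1.1$, and so $\|z_t\|_2\le3$. Unrolling the recursion, for a unit vector $y$,
$$y^\top(\widehat w^{U,\pi}-w^U)=-\frac1T\sum_{t=T+1}^{2T}y^\top G^{-1/2}Q^tz-\frac1T\sum_{j=1}^{2T}h_j^\top Z_jz_{j-1},$$
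where $h_j=\sum_{t=\max\{j,T+1\}}^{2T}Q^{t-j}G^{-1/2}y$ has norm at most $4/3$. The first term has magnitude at most $2\cdot8^{-T}\le\beta/(10M)$.

When (11) holds for all folds, the second term equals $-Y$, where
$$Y=\frac1T\sum_{j=1}^{2T}h_j^\top Z_jz_{j-1}\,\mathbb 1\{\|z_{j-1}\|_2\le3\}.$$
The vector $z_{j-1}$ depends only on $Z_1,\dots,Z_{j-1}$. Applying (7) successively with $\nu=N/(96T)$ gives $\mathbb Ee^{\lambda Y}\le e^{C\lambda^2/N}$ for $|\lambda|\le cN$. Since $\beta\sqrt\ell\le1$,
$$\mathbb P\{|Y|>\beta\sqrt\ell/(10M)\}\le2e^{-cN\beta^2\ell}.$$
Apply this on the net (F4) of the unit sphere of $\mathbb R^L$. The left side of (8) is then at most $0.4\beta\sqrt\ell/M$, except with total probability
$$6T9^se^{-cN/T}+2\cdot9^\ell e^{-cN\beta^2\ell}\le\tfrac14e^{-4\ell\Lambda},$$
by (9).

*Step 4: the majority.* By Markov's inequality, with probability at least $1-e^{-4\ell\Lambda}$, fewer than a quarter of all labellings are good and violate (8). At most a quarter are not good. ∎

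We can now prove the theorem. If $U\supseteq\{a\}\cup\mathcal N_a$, then $w^U=\Theta^*_{U,a}$. Its entries vanish at non-neighbors $j\neq a$. At neighbors they have magnitude at least $\beta/M$, because $\Theta^*_{aa}\ge1/\Sigma^*_{aa}\ge1/M$.

Apply Lemma 2 first to $A=\mathcal N_a$ and every possible $L$. There are at most $p^\ell$ such sets of size $\ell$. On the resulting events, $\mathcal N_a$ is never rejected.

Next apply it to each $A\ne\mathcal N_a$ with $|A|\le|\mathcal N_a|$, taking $L=\mathcal N_a\setminus A$. If $|L|=\ell$, then $|A\setminus\mathcal N_a|\le\ell$, so there are at most $p^{2\ell}$ such sets $A$. On the resulting events, each of them is rejected.

Hence $\widehat{\mathcal N}_a=\mathcal N_a$ except with probability $\sum_{\ell\ge1}2p^{2\ell}e^{-4\ell\Lambda}\le\delta$. ∎

### 4.4. Proof of Theorem 2

Let $h=\min\{d,r,p-r\}$. Take an admissible $\Gamma$ on $S$ with $|S|\le d$, a vector with $\|u\|_\Gamma=1$, and any symmetric $\Delta$. Write $\mathcal I=\mathcal I_\Gamma(\Delta)$, and let $u_B$ be $u$ restricted to $B$.

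Applying (6) on $S\cap B$ gives $\|u_B\|_\Gamma^2\le\min\{d,r\}+1$. Applying it on $S\setminus B$ gives $\|u_B\|_\Gamma^2\le2+2(p-r+1)$. Thus $\|u_B\|_\Gamma^2\le2h+4$, and the block samples yield
$$|u_B^\top\Delta u_B|\le(2h+4)\sqrt{\mathcal I/n}.$$
Every entry of $\Delta$ outside $B\times B$ is covered by $n$ pair samples, for which $\Gamma_{[k]}\preceq3I$. These entries therefore have Frobenius norm at most $3\sqrt{\mathcal I/n}$. It follows that $\|\Delta\|_\Gamma\le(2h+7)\sqrt{\mathcal I/n}$, which proves the lower bound.

For $h\le3$, the upper bound follows from Proposition 1. Otherwise let $\ell=\lfloor h/4\rfloor$, and choose disjoint sets $B_1,B_2\subseteq B$ and $B_1',B_2'\subseteq[p]\setminus B$, each of size $\ell$. On their union define
$$f_i=\mathbf 1_{B_i}-\mathbf 1_{B_i'},\qquad\Gamma=I+f_1f_1^\top+f_2f_2^\top,\qquad\Delta=\mathbf 1_{B_1}\mathbf 1_{B_2}^\top+\mathbf 1_{B_2}\mathbf 1_{B_1}^\top.$$
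The matrix $\Gamma$ is admissible. Pair samples contribute nothing to $\mathcal I_\Gamma(\Delta)$, and each block sample contributes $2(\ell/(1+\ell))^2\le2$. The vectors $u_i=\mathbf 1_{B_i\cup B_i'}/\sqrt{2\ell}$ satisfy $\|u_i\|_\Gamma=1$ and $u_1^\top\Delta u_2=\ell/2$. Hence $n_{\rm eff}(d)\le8n/\ell^2$. ∎

### 4.5. Proof of Theorem 3

Denote the sessions by $W_1,\dots,W_K$.

**(i)** Let $f_t\in\mathbb R^p$ equal $1$ on $W_t$ and $-|W_t|/(p-|W_t|)$ elsewhere. Its entries have mean zero, mean square at most $3$, and magnitude at most $3$. For a uniformly random set $S$ of size $d$, we therefore have $\mathbb E(\mathbf 1_S^\top f_t)^2\le3d$.

Fix $S$ with $K^{-1}\sum_t(\mathbf 1_S^\top f_t)^2\le3d$. Restrict all vectors to $S$, and put
$$\Gamma=I+\frac1{9K}\sum_tf_tf_t^\top,\qquad\Delta=\mathbf 1\mathbf 1^\top.$$
Then $\Gamma$ is admissible and $\mathbf 1^\top\Gamma\mathbf 1\le4d/3$. By Cauchy–Schwarz, $\|\Delta\|_\Gamma=\mathbf 1^\top\Gamma^{-1}\mathbf 1\ge3d/4$.

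Since $f_t=1$ on $W_t$, every sample has $\Gamma_{[k]}\succeq I+\mathbf 1\mathbf 1^\top/(9K)$. Its contribution to $\mathcal I_\Gamma(\Delta)$ is thus $(\mathbf 1^\top\Gamma_{[k]}^{-1}\mathbf 1)^2\le81K^2$. Summing over $k$ and dividing by $(3d/4)^2$ proves (i).

**(ii)** Let $\zeta_t\in\{\pm1\}^p$ equal $1$ exactly on $W_t$, and put $s'=\min\{d,\lfloor c_0K/\log p\rfloor\}\ge2$. Write $\operatorname{av}_J$ for the average over $t\in J$. Consider the event that
$$\|\operatorname{av}_J\zeta_{t,S}\|_2\le\tfrac1{10},\qquad\|\operatorname{av}_J\zeta_{t,S}\zeta_{t,S}^\top-I\|\le\tfrac1{10}\tag{12}$$
for all $|S|\le s'$ and all $J\subseteq[K]$ with $|J|\ge(1-\alpha)K$, where $\alpha\le1/2$.

For fixed $S$ and $J$, the Hoeffding and Bernstein inequalities with (F4) bound the failure probability by $4\cdot9^{s'}e^{-c_1K}$, for an absolute constant $c_1$. It suffices to consider the at most $p^{s'}$ sets of size exactly $s'$, and there are at most $(e/\alpha)^{\alpha K}$ sets $J$. For small absolute constants $\alpha$ and $c_0$, the event therefore has probability at least $1-4e^{-c_1K/2}\ge1-1/p$. Assume that it holds.

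Let $\Gamma$ be admissible on $S$ with $|S|\le s'$, and let $\|\Delta\|_\Gamma=1$. After a sign change, there is a vector $u$ with $\|u\|_\Gamma=1$ and $u^\top\Delta u=1$. Put $D=\operatorname{diag}(u)$, so that $\|\Gamma^{1/2}D\|_F^2\le2$. The vector $y_t=u+D\zeta_{t,S}$ is supported on $W_t$, and (12) gives $\operatorname{av}_{[K]}\|y_t\|_\Gamma^2\le7$. Hence
$$J=\{t:\|y_t\|_\Gamma^2\le7/\alpha\}$$
has at least $(1-\alpha)K$ elements. Let $\bar\zeta$ and $E$ be the vector and matrix bounded in (12) for this $J$. Then
$$\operatorname{av}_Jy_t^\top\Delta y_t=1+2u^\top\Delta D\bar\zeta+\operatorname{tr}(D\Delta DE)+\sum_iu_i^2\Delta_{ii}.$$
The second term has magnitude at most $2\sqrt2/10$. The third has magnitude at most $2/10$, because the nuclear norm of $D\Delta D$ is at most $\|\Gamma^{1/2}D\|_F^2$. Therefore
$$\tfrac12\le\operatorname{av}_J|y_t^\top\Delta y_t|+\max_i|\Delta_{ii}|.\tag{13}$$

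Let $\phi_t=\|\Delta_{[k]}\|_{F,\Gamma_{[k]}}$ for a sample $k$ of session $t$, so that $\operatorname{av}_{[K]}\phi_t^2=\mathcal I_\Gamma(\Delta)/m$. For $t\in J$ we have $|y_t^\top\Delta y_t|\le7\phi_t/\alpha$. Also $|\Delta_{ii}|\le2\phi_t$ whenever $i\in W_t$, which by (12) holds for at least $0.45K$ sessions. The right side of (13) is thus at most $C\sqrt{\mathcal I_\Gamma(\Delta)/m}$.

This proves $n_{\rm eff}(s')\ge cm$, and Proposition 1 gives the bound on $n_{\rm eff}(d)$. ∎

### 4.6. Proof of Proposition 2

Let $\ell=\lfloor(d-1)/2\rfloor$. Choose $B_1\subset B$ and $B_1'\subset[p]\setminus B$ of size $\ell$, and put $S=B_1\cup B_1'$. Choose $b\in B\setminus S$ and $a\notin B\cup S$. Set
$$f=\mathbf 1_{B_1}-\mathbf 1_{B_1'},\quad\Gamma=I+ff^\top,\quad u=\mathbf 1_S/\sqrt{2\ell},\quad g=\mathbf 1_{B_1},\quad\epsilon=1/(8\ell).$$
Under $\Sigma^0$, let $x_S\sim\mathcal N(0,\Gamma)$ and $x_a=u^\top x_S+\xi_a$, with $\xi_a$ and all other coordinates independent standard normal. Put $\Sigma^1=\Sigma^0+\epsilon(ge_b^\top+e_bg^\top)$.

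As in Section 4.2, $\Sigma^0\succeq I/4$. The perturbation has norm at most $1/8$, so $\Sigma^1\succeq I/8$ and $\|\Sigma^1-\Sigma^0\|_{\Sigma^0}\le1/2$. All variances are at most $2$.

Under $\Sigma^0$, the coefficients of $x_a$ are $u$. Under $\Sigma^1$, they are
$$\theta_b=-\frac{\epsilon\sqrt{\ell/2}}{1-\epsilon^2g^\top\Gamma^{-1}g},\qquad\theta_S=u-\epsilon\theta_b\Gamma^{-1}g.$$
We have $\Gamma^{-1}=I-ff^\top/(1+2\ell)$, so $\|\Gamma^{-1}g\|_\infty\le1$ and $\epsilon^2g^\top\Gamma^{-1}g\le1/64$. All nonzero coefficients therefore have magnitude between $1/(8\sqrt d)$ and $C/\sqrt d$, and $\kappa_1\le C\sqrt d$.

In both models, the non-neighbors are independent of $a$ and its neighbors, so $\gamma=1$ and $\kappa_3=0$. The $\ell_\infty$ operator norms of $\Gamma^{-1}$ and of the perturbation are at most $2$ and $1/8$. A Neumann series then gives $\kappa_2\le3$.

Only the $n$ block samples are affected by the perturbation. Each contributes $2\epsilon^2\ell/(1+\ell)$ to $\mathcal I_{\Sigma^0}(\Sigma^1-\Sigma^0)$. The claim follows from (F3). ∎

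## 5. CONCLUSION

Pairwise sample sizes determine the difficulty of neighborhood recovery only up to a factor of order $d^2$. The effective sample size (1) resolves this ambiguity for every design, and shows that varying the recorded subset can matter as much as recording more samples.

Three points remain open. Our estimator is exhaustive, and we do not know whether a polynomial-time method attains (5). We have not determined whether the factor $\log d$ in (5) is needed. A gap of $\log p$ also remains between the necessary and sufficient numbers of sessions.

## References

[1] G. Vinci, G. Dasarathy, and G. I. Allen, "Graph quilting: graphical model selection from partially observed covariances," arXiv:1912.05573, 2019.

[2] G. Dasarathy, "Gaussian graphical model selection from size constrained measurements," in *IEEE ISIT*, 2019.

[3] L. Zheng and G. I. Allen, "Learning Gaussian graphical models with differing pairwise sample sizes," in *IEEE ICASSP*, 2022.

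[4] M. J. Wainwright, "Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso)," *IEEE Transactions on Information Theory*, vol. 55, no. 5, 2009.

[5] T. T. Cai and A. Zhang, "Minimax rate-optimal estimation of high-dimensional covariance matrices with incomplete data," arXiv:1605.04358, 2016.

[6] B. M. Risebrow and T. B. Berrett, "Semi-supervised linear regression with missing covariates," arXiv:2602.13729, 2026.

[7] L. Zheng and G. I. Allen, "Graphical model inference with erosely measured data," arXiv:2210.11625, 2022.

[8] T. B. Berrett, "Efficient estimation with incomplete data via generalised ANOVA decompositions," arXiv:2409.05729, 2024.

[9] M. W. Browne, "Generalized least squares estimators in the analysis of covariance structures," *South African Statistical Journal*, vol. 8, 1974.

[10] M. Kapralov, Y. T. Lee, C. Musco, C. Musco, and A. Sidford, "Single pass spectral sparsification in dynamic streams," in *IEEE FOCS*, 2014.

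[11] G. Kamath, J. Li, V. Singhal, and J. Ullman, "Privately learning high-dimensional distributions," in *COLT*, 2019.

[12] V. Koltchinskii and M. Li, "Functional estimation in high-dimensional and infinite-dimensional models," arXiv:2310.16129, 2023.

[13] B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," *SIAM Journal on Control and Optimization*, vol. 30, no. 4, 1992.

[14] S. Misra, M. Vuffray, and A. Y. Lokhov, "Information theoretic optimal learning of Gaussian graphical models," in *COLT*, 2020.

[15] M. J. Wainwright, "Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting," *IEEE Transactions on Information Theory*, vol. 55, no. 12, 2009.

[16] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[17] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

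[18] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Foundations of Computational Mathematics*, vol. 12, no. 4, 2012.
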